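# Impropriety coefficients are real canonical correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under properness, the sample impropriety coefficients of a complex Gaussian vector are known to be distributed like real canonical correlations, up to a shift of one in a degrees-of-freedom parameter. We show that this coincidence extends beyond the null hypothesis. For arbitrary sources in proper Gaussian noise, the coefficients have exactly the law of the canonical correlations of an explicit real problem. For every Gaussian alternative, the shift amounts to one additional noise sample, and the coefficients can be coupled to interlace with ordinary real canonical correlations. We deduce a sharp finite-sample calibration of tests for the number of improper sources. We also obtain the phase transition of Roy's statistic, with Tracy–Widom and Gaussian fluctuations, when the number of sources grows proportionally to the dimension. Neither application assumes a distribution for the sources.

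## I. Introduction

A centered complex Gaussian vector $\mathbf z\in\mathbb C^N$ is *proper* if $\mathbb E[\mathbf z\mathbf z^T]=0$. Tests of properness that are invariant under linear transformations depend on a sample of size $M$ through its *impropriety coefficients*, the sample canonical correlations between $\mathbf z$ and $\mathbf z^*$ [2], [3]. The same statistics are used to count improper sources [4], [5]. Their null density was found in [2], and their Gaussian non-null density was studied in [6], [7].

Chatelain, Le Bihan and Manton [1] treated the regime where $M$ and $N$ grow proportionally. They observed that the null law is the matrix beta law of real canonical correlation analysis (CCA), with one parameter equal to $N+1$ instead of $N$. They found this surprising. Since $\mathbf z$ determines $\mathbf z^*$, they did not expect the theory of CCA to carry over readily.

We ask whether this "+1 offset" still describes the coefficients when the data are improper. It does, exactly, and the sources need not be Gaussian.

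The contributions are two identities in law and two applications. Theorem 3 covers any sources in proper Gaussian noise, and Theorem 4 covers any Gaussian alternative. Theorem 6 shows that a test of "at most $k$ improper sources" has exact size when calibrated by the null law with $(N,M)$ replaced by $(N-k,M-k)$. Theorem 7 gives the threshold and the limit laws of Roy's statistic for up to $(1-\tau)N$ arbitrary sources.

Section II establishes the identities, and Section III applies them to testing. Section IV relates them to earlier work, and Section V concludes. The longer proofs are in the appendices.

## II. Impropriety coefficients

### A. Model

Throughout, $M\ge 2N$, and $\sigma(A)$ is the ordered list of singular values of $A$. For a full-rank data matrix $Z\in\mathbb C^{N\times M}$, let the rows of $Q$ be an orthonormal basis of the row space of $Z$. The sample impropriety coefficients are
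$$(l_1,\dots,l_N)=\sigma(QQ^T),\qquad r_n=l_n^2 .$$
The canonical correlations of two real matrices $X,Y$ are likewise $\sigma(Q_XQ_Y^T)$. A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries if real, and i.i.d. proper Gaussian entries of unit variance if complex.

The *source model* of order $k$, for $0\le k\le N$, is
$$Z=G\begin{pmatrix}W\\ \Xi\end{pmatrix}. \tag{1}$$
Here $G$ is invertible, $W\in\mathbb C^{k\times M}$ is any matrix of rank $k$, and $\Xi$ is complex standard and independent of $W$. We write $\ell_1\ge\dots\ge\ell_k$ for the sample impropriety coefficients of $W$.

This model contains every observation made of $k$ sources, linearly mixed, plus independent i.i.d. proper Gaussian noise with nonsingular covariance. Indeed, whiten the noise and rotate the mixing subspace into the first $k$ coordinates. Then $W$ holds the sources together with the noise in that subspace. The sources may be discrete, serially dependent or deterministic.

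The *Gaussian model* has i.i.d. centered Gaussian columns with population impropriety coefficients $1>\lambda_1\ge\dots\ge\lambda_N\ge0$. If $\lambda_{k+1}=0$, it is a case of (1), by the canonical form [1, Lemma 1].

### B. Complex symmetric and real rectangular matrices

Consider two Euclidean spaces with inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^\dagger B$:

- complex symmetric $n\times n$ matrices, with the action $A\mapsto UAU^T$ of $U(n)$;
- real $n\times(n+1)$ matrices, with the action $A\mapsto O_1AO_2$ of $O(n)\times O(n+1)$.

In both spaces, the orbits are labelled by singular values. For diagonal $A$, its real counterpart $[A\ 0]$ has one zero column appended.

**Lemma 1 (Orbit averages).** *Let $A,B$ be real diagonal, and let $U,O_1,O_2$ be independent Haar matrices. Then $\langle A,UBU^T\rangle$ and $\langle[A\ 0],O_1[B\ 0]O_2\rangle$ have the same law.*

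*Proof.* In both spaces, the invariant polynomials are the symmetric polynomials in $\sigma_1^2,\dots,\sigma_n^2$. In both, Lebesgue measure induces a multiple of
$$J(\sigma)=\prod_i\sigma_i\prod_{i<j}(\sigma_i^2-\sigma_j^2)$$
on the singular values [8], [9]. Simple positive singular values have orthonormal gradients. Integration by parts therefore shows that both Laplacians $\Delta$ act on invariant functions as $J^{-1}\sum_i\partial_iJ\partial_i$.

For a standard Gaussian element $\mathcal G$ of a Euclidean space, orthogonality of the Hermite polynomials gives
$$[p,q]:=p(\partial)q(0)=\mathbb E\big[(e^{-\Delta/2}p)(\mathcal G)\,(e^{-\Delta/2}q)(\mathcal G)\big].$$
So the two inner products $[\cdot,\cdot]$ agree on invariant polynomials.

The orbit average of $\langle A,B\rangle^j/j!$ is the reproducing kernel, for $[\cdot,\cdot]$, of the invariant homogeneous polynomials of degree $j$. This kernel is unique. The two bounded random variables thus have the same moments. ∎

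Let $\Phi(\sigma(A),\sigma(B))$ be the common expectation of their exponentials. Call two invariant random matrices, one from each space, *matched* if their singular values have the same law.

**Lemma 2 (Matching).**

1. *If two matrices are matched, so are their upper-left corners of sizes $n'\times n'$ and $n'\times(n'+1)$.*
2. *Let $B$ be real diagonal of size $p$. Let $\Xi\in\mathbb C^{n\times p}$, $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{(n+1)\times(p+1)}$ be independent and standard. Then $\Xi B\Xi^T$ and $X[B\ 0]Y^T$ are matched.*

*Proof.* By Lemma 1, matched matrices have equal characteristic functions at all diagonal arguments. The converse also holds, because an invariant law is determined by those values.

Setting the last $n-n'$ diagonal entries of the argument to zero proves 1). In 2), both characteristic functions at $\operatorname{diag}(a_i)$ equal $\prod_{i,j}(1+a_i^2B_{jj}^2)^{-1/2}$. ∎

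### C. Distribution for arbitrary sources

Put
$$m=M-k,\qquad d=N-k,\qquad D_0=\operatorname{diag}(\ell_1^2,\dots,\ell_k^2,1,\dots,1)\in\mathbb R^{m\times m}.$$
For a real symmetric matrix $D$, let $\mathcal C_d(D)$ be $ODO^T$ with its last $d$ rows and columns deleted. Here $O$ is Haar orthogonal and is drawn afresh at each use.

**Theorem 3 (Real representation).** *Fix $W$ in (1). Let $X_0\in\mathbb R^{k\times(M+1)}$ and $Y_0\in\mathbb R^{(k+1)\times(M+1)}$ be any full-rank matrices with canonical correlations $\ell_1,\dots,\ell_k$. Append $N-k$ independent standard rows to each, obtaining $X$ and $Y$. Then $(l_1,\dots,l_N)$ has the law of the canonical correlations of $X$ and $Y$.*

*Moreover, the list formed by $r_1,\dots,r_N$, by $M-2N$ ones and by one zero is distributed as the spectrum of $D_2$, where*
$$D_1=\mathcal C_d(D_0),\qquad D_2=\mathcal C_d(D_1\oplus 0_{d+1}). \tag{2}$$

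*Proof.* If $\left(\begin{smallmatrix}A&B\\C&E\end{smallmatrix}\right)$ is unitary, then $AA^\dagger=I-BB^\dagger$ and $E^\dagger E=I-B^\dagger B$. These two matrices therefore have the same eigenvalues other than 1.

Complete $Q$ to a unitary matrix $V$ by rows $Q_\perp$, and apply this fact to $VV^T$. It shows that $\sigma(Q_\perp Q_\perp^T)$ consists of the $l_n$ and $M-2N$ ones. The corresponding matrix for $W$ has singular values $\sigma(D_0^{1/2})$.

The orthogonal complement of the row space of $Z$ is a uniformly distributed subspace of the complement for $W$, of dimension $M-N$. By the Takagi factorization, $\sigma(Q_\perp Q_\perp^T)$ is thus distributed as the singular values of the $(M-N)\times(M-N)$ corner of $UD_0^{1/2}U^T$.

In the real problem, the complements for $Y_0$ and $X_0$ have dimensions $m$ and $m+1$. Those for $Y$ and $X$ are independent uniform subspaces of them, of dimensions $M-N$ and $M-N+1$. By the same argument, the canonical correlations of $X$ and $Y$, together with $M-2N$ ones, are distributed as the singular values of the $(M-N)\times(M-N+1)$ corner of $O_1[D_0^{1/2}\ 0]O_2$.

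The two corners are matched by Lemma 2. Deleting first the $d$ rows and then the $d$ columns of the real matrix, and forming Gram matrices, gives (2). ∎

The case $k=0$ is the null law of [1, Prop. 2]. Applying the theorem one row at a time shows that the two problems also agree as Markov chains when noise channels are added successively.

### D. Distribution under Gaussian alternatives

Theorem 3 gives no information when all $N$ components are improper. The next result covers that case too.

Let $\Theta=\operatorname{diag}(\lambda_n^2/(1-\lambda_n^2))$. Take independent real standard matrices $Y,X'$ of size $N\times M$, and set $X=\Theta^{1/2}Y+X'$. The columns of $(X,Y)$ form a real Gaussian sample with population canonical correlations $\lambda_n$. Let $q_1\ge\dots\ge q_N$ be its squared sample canonical correlations.

**Theorem 4 (One additional sample).** *Let $\xi\sim\mathcal N(0,I_N)$ be independent of $(X,Y)$. In the Gaussian model, $(l_1,\dots,l_N)$ has the law of the canonical correlations of*
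$$\tilde X=\begin{pmatrix}X&\xi\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}Y&0\\0&1\end{pmatrix}. \tag{3}$$
*In particular, there is a coupling under which*
$$r_1\ge q_1\ge r_2\ge q_2\ge\dots\ge r_N\ge q_N. \tag{4}$$

*Proof.* See Appendix A. ∎

By (4), the two empirical distribution functions differ by at most $1/N$, for any population spectrum. For low-rank alternatives, the whole vector is close in law to that of an ordinary CCA.

**Corollary 5 (Total variation).** *Suppose that at most $k$ of the $\lambda_n$ are nonzero. Consider $M+1$ i.i.d. real Gaussian pairs of dimensions $N$ and $N+1$, with population canonical correlations $\lambda_n$. The law of their sample canonical correlations is within total variation distance $\sqrt{k/(2M)}$ of the law of $(l_1,\dots,l_N)$.*

*Proof.* Condition on the second data matrix, both in this problem and in (3). Each then has the same noncentral MANOVA law, with $N+1$ and $M-N$ degrees of freedom, as a function of the noncentrality $\Theta^{1/2}S\Theta^{1/2}$. Only a $k\times k$ block of $S$ matters. This block has the Wishart law $\mathcal W_k(M)$ in (3), and $\mathcal W_k(M+1)$ in the other problem.

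Put $f=\log\Gamma$ and $a_i=(M-i+1)/2\ge\max(1,M/4)$. The Kullback–Leibler divergence of the first Wishart law from the second is
$$\sum_{i=1}^k\Big[f(a_i+\tfrac12)-f(a_i)-\tfrac12f'(a_i)\Big]\le\sum_{i=1}^k\frac{f''(a_i)}8\le\sum_{i=1}^k\frac1{4a_i}\le\frac kM .$$
Pinsker's inequality completes the proof. ∎

## III. Testing for impropriety

### A. Number of improper sources

**Theorem 6 (Sharp calibration).** *In (1), the vector $(r_1,\dots,r_N)$ is stochastically increasing in $(\ell_1,\dots,\ell_k)$. For $k<N$ and every $W$, the vector $(r_{k+1},\dots,r_N)$ is stochastically smaller than the vector of squared coefficients of a proper Gaussian sample of dimension $N-k$ and size $M-k$. The two laws coincide when $W$ is real.*

*Proof.* With the Haar matrices held fixed, both steps of (2) preserve the positive semidefinite order. This gives the monotonicity.

The largest possible $D_0$ is $I_m$, and it is attained for real $W$. In that case, (2) is also the representation of the null model with parameters $(N-k,M-k)$. ∎

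Consequently, any increasing statistic of $(r_{k+1},\dots,r_N)$ can be calibrated by this null law. The resulting test of "at most $k$ improper sources" has size exactly $\alpha$ over all models (1), provided the statistic has a continuous null law.

For example, by [1, Thm. 5], the least favorable law of $\prod_{n>k}(1-r_n)$ is Wilks' $\Lambda(N-k,M-N,N-k+1)$. Testing $k=0,1,\dots$ until the first acceptance overestimates the number of sources with probability at most $\alpha$.

### B. Roy's test with many sources

Fix $\tau>0$ and let $N\to\infty$ in (1), with
$$(2+\tau)N\le M\le N/\tau,\qquad 1\le k\le(1-\tau)N,\qquad \ell_1\le1-\tau. \tag{5}$$
We take $W$ deterministic; for random sources, the result applies conditionally on $W$. Using all source coefficients except the largest, define
$$g(s)=\sum_{j=2}^k\frac1{s-\ell_j^2}+\frac{M-2k}{s-1},\qquad \chi(s)=s-\frac d{g(s)},\qquad \Psi(s)=\frac{\chi(s)^2}{s}.$$
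Let $s_0$ be the zero of $g$ in $(\ell_2^2,1)$, with $s_0=0$ if $k=1$. We show in Appendix C that $\Psi$ has a unique minimizer $s_*$ in $(s_0,1)$.

**Theorem 7 (Phase transition).** *Assume (5), and put $a=\ell_1^2$.*

1. *If $a\le s_*-\tau$, then*
$$\frac{r_1-\Psi(s_*)}{\varsigma}\xrightarrow{d}\mathcal{TW}_1,\qquad \varsigma^3=\frac{2d^2\,\Psi(s_*)\Psi''(s_*)}{s_*\,g(s_*)^4}.$$
2. *If $a\ge s_*+\tau$, then*
$$\frac{r_1-\Psi(a)}{v}\xrightarrow{d}\mathcal N(0,1),\qquad v^2=\frac{4d\,\chi(a)\Psi'(a)}{a\,g(a)^2}.$$

*The scales $\varsigma$ and $v$ have orders $N^{-2/3}$ and $N^{-1/2}$.*

*Proof.* See Appendix C. ∎

The threshold $s_*$ depends on the weaker sources. The theorem allows $k=N/2$, as in the mixed scenario that [1] studies by simulation.

For fixed $k\ge2$ and $\gamma=M/N$, one finds, up to $o(1)$,
$$\Psi(s)=\frac{((\gamma-1)s+1)^2}{\gamma^2s},\qquad s_*=\max\Big(\frac1{\gamma-1},\,\ell_2^2\Big).$$
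The same holds for $k=1$ with $\ell_2=0$. These formulas allow two checks against known constants.

- In case 1), $\varsigma^3\sim4e(1-e)^2/M^2$, with $e=4(\gamma-1)/\gamma^2$. This is the null scale of [1, Thm. 8] once the logit transform is undone.
- In case 2),
$$Mv^2\sim\frac{4(1-a)^2\,((\gamma-1)a+1)\,((\gamma-1)^2a^2-1)}{\gamma^4a^3}.$$
This is the part of the variance that does not depend on the law of the sources. For Gaussian sources, the fluctuation of $\ell_1^2$ adds $4a(1-a)^2\Psi'(a)^2$. The total is the CCA variance of [10, Thm. 1.10].

## IV. Relation with existing work on CCA

### The spiked Gaussian model

The fixed-rank transition is stated in [1, Thm. 9]. Its proof combines the null law with theorems on real CCA, but the null law alone does not connect the two problems under an alternative.

Corollary 5 supplies that connection. For fixed $k$ and $M/N\to\gamma>2$, it transfers the results of Bao, Hu, Pan and Zhou [10, Thms. 1.8, 1.10, 1.12] to the impropriety coefficients. These comprise the limits of the leading coefficients, in probability, and their limit distributions.

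Bykhovskaya and Gorin [11] treat real CCA with finitely many non-Gaussian or serially dependent signals. Theorem 7 allows proportionally many.

### The offset under alternatives

By (3), the likelihood ratio statistics of the two problems can be coupled so that
$$-\ln\prod_n(1-r_n)=-\ln\prod_n(1-q_n)+\ln\big(1+\xi^T(XX^T)^{-1}\xi\big).$$
The quadratic form has the law of $\sum_n(1-\lambda_n^2)\xi_n^2$ divided by an independent $\chi^2_{M-N+1}$ variable. At $\lambda=0$, the correction tends to $\ln\frac{\gamma}{\gamma-1}$, which is the discrepancy computed in [1, Sec. V].

### Earlier ingredients

Andersson and Perlman [6] and Bertelsen [7] already give expressions for the Gaussian non-null density, the latter in zonal polynomials. Theorem 4 should also be obtainable by comparing such series. Its contribution is the representation (3) and the coupling (4).

Lemma 1 is known in substance from the theory of Bessel functions of matrix argument [12], [13]. The reduction of real CCA to noncentral MANOVA is classical [9]. Bounds of the type in Theorem 6 go back to Schott [14] for real Gaussian models.

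The change of variables in Appendix B is the usual description of free compression [15]. The Tracy–Widom input there is due to Fan and Johnstone [16].

## V. Concluding remarks

Impropriety coefficients and real canonical correlations have the same law well beyond the null hypothesis. The reason is that complex symmetric $n\times n$ matrices and real $n\times(n+1)$ matrices have the same orbit averages, and the extra column is the +1 offset.

Theorems 3, 4 and 6 hold at every sample size $M\ge2N$. Theorem 7 leaves open the critical window $a-s_*\to0$ and the boundary regimes $k/N\to1$ and $M/N\to2$.

## Appendix A. Proof of Theorem 4

At $\lambda=0$, the matrix $\tilde X$ is standard and independent of $\tilde Y$. The two laws then agree by Theorem 3 with $k=0$. It remains to compare their densities with respect to this common null law.

Write $\Lambda=\operatorname{diag}(\lambda_n)$, $L=\operatorname{diag}(l_n)$ and $c_\lambda=\prod_n(1-\lambda_n^2)^{M/2}$. Let $S_1\sim\mathcal W_N(M)$ and $S_2\sim\mathcal W_N(M+1)$ be independent real Wishart matrices with identity scale.

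*Complex problem.* After a linear transformation, the density of $Z$ with respect to the standard law is $c_\lambda\exp\langle\Lambda,ZZ^T\rangle$.

Under the standard law, $Z=S^{1/2}Q$, where $S$ is complex Wishart with $M$ degrees of freedom and $Q$ is Haar and independent of $S$. Given $L$, the matrix $ZZ^T$ is therefore invariant. Its singular values are distributed as $\sigma(S^{1/2}L(S^{1/2})^T)$.

These have the law of the $N$ largest singular values of $\Xi L\Xi^T$, for standard $\Xi\in\mathbb C^{M\times N}$. By part 2) of Lemma 2, with $n=M$ and $p=N$, they are distributed as $\sigma(S_1^{1/2}LS_2^{1/2})$. The density ratio is thus
$$c_\lambda\,\mathbb E\,\Phi\big(\lambda,\ \sigma(S_1^{1/2}LS_2^{1/2})\big). \tag{6}$$

*Real problem.* Given $Y$, rotate the columns so that $\tilde Y$ spans the first $N+1$ coordinates and $\tilde X$ has mean $[\mu\ 0]$, where $\mu=\Theta^{1/2}(YY^T)^{1/2}$.

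Under the standard law, $\tilde X=S_2^{1/2}Q$ with $Q$ Haar and independent of $S_2$. Given $L$, the first $N+1$ columns of $\tilde X$ form an invariant matrix with singular values distributed as $\sigma(LS_2^{1/2})$. The density ratio given $Y$ is then
$$e^{-\operatorname{tr}(\Theta YY^T)/2}\ \mathbb E\,\Phi\big(\sigma(\Theta^{1/2}Y),\ \sigma(LS_2^{1/2})\big).$$
Now integrate over $Y$. The exponential factor produces the constant $c_\lambda$ and changes the variance in row $n$ to $1-\lambda_n^2$. It therefore replaces $\Theta^{1/2}Y$ by $\Lambda Y$, and the density ratio is
$$c_\lambda\,\mathbb E\,\Phi\big(\sigma(\Lambda S_1^{1/2}),\ \sigma(LS_2^{1/2})\big). \tag{7}$$

*Comparison.* Let $T=O_1S_1^{1/2}$ with $O_1$ Haar. Its law is invariant under orthogonal multiplication on either side. For an independent Haar $O\in O(N+1)$, consider
$$\mathbb E\exp\big\langle[\Lambda\ 0],\ T[LS_2^{1/2}\ 0]O\big\rangle=\mathbb E\exp\big\langle[T^T\Lambda\ \ 0],\ [LS_2^{1/2}\ 0]O\big\rangle .$$
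By left invariance of $T$, the left side is the expectation in (6). By right invariance of $T$, the right side is the expectation in (7). Hence the two laws agree.

*Interlacing.* Let $\Pi$ project onto the row space of $Y$, and put $H=X\Pi X^T$ and $E=X(I-\Pi)X^T$. The numbers $q_n/(1-q_n)$ are the eigenvalues of $E^{-1/2}HE^{-1/2}$. Passing to (3) leaves $E$ unchanged and replaces $H$ by $H+\xi\xi^T$. Rank-one interlacing gives (4). ∎

## Appendix B. Haar compressions

Below, $c$, $C$ and $\delta$ are positive constants independent of the dimension. "Whp" means with probability tending to one.

We use the following results of [16]. Let $\Gamma$ be $m\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries, where $m\asymp n$. Let $T=\operatorname{diag}(t_\alpha)$ be bounded, with entries of either sign, and put
$$z_0(\mu)=-\frac1\mu+\frac1n\sum_\alpha\frac{t_\alpha}{1+t_\alpha\mu}.$$
Let $\nu_T$ be the law whose Stieltjes transform at $w\in\mathbb C^+$ is the unique $\mu\in\mathbb C^+$ with $z_0(\mu)=w$.

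**(F1)** [16, Thm. 2.9] For each $\delta>0$, whp the spectrum of $\Gamma^TT\Gamma$ lies within $\delta$ of the support of $\nu_T$.

**(F2)** [16, Prop. 2.2, Thm. 2.11] Suppose that $\mu_*$ is real with $z_0'(\mu_*)=0$ and $z_0''(\mu_*)\ge c$. Suppose also that $|\mu_*|\le C$ and that $|\mu_*+1/t_\alpha|\ge c$ whenever $t_\alpha\neq0$. Put $E_*=z_0(\mu_*)$, which may be zero. Then, for some $\delta$, the largest eigenvalue $\lambda$ of $\Gamma^TT\Gamma$ in $[E_*-\delta,E_*+\delta]$ satisfies
$$\big(2n^2/z_0''(\mu_*)\big)^{1/3}(\lambda-E_*)\xrightarrow{d}\mathcal{TW}_1 .$$

**Lemma 8.** *Fix $\epsilon>0$. Let $D$ be $m\times m$ with spectrum in $[0,1]$, and let $\epsilon m\le d\le(1-\epsilon)m$. Put*
$$h(z)=\operatorname{tr}(z-D)^{-1},\qquad \phi(z)=z-d/h(z),\qquad D'=\mathcal C_d(D).$$
*Let $x\in[0,1]$ be at distance at least $\epsilon$ from the spectrum of $D$, with $h(x)\le-\epsilon m$. For small $\delta=\delta(\epsilon)$, the following hold as $m\to\infty$.*

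1. *If $\phi'(x)\ge\epsilon$, then whp $D'$ has no eigenvalue within $\delta$ of $\phi(x)$. Moreover, uniformly on a complex disc of fixed radius about $x$,*
$$\operatorname{tr}(\phi(z)-D')^{-1}=h(z)+O_P(m^{1/4}).$$
2. *If $\phi'(x)=0$ and $\phi''(x)\ge\epsilon$, then the largest eigenvalue of $D'$ below $\phi(x)+\delta$ is asymptotically $\mathcal{TW}_1$, with center $\phi(x)$ and scale $\varsigma=\big(d^2\phi''(x)/(2h(x)^4)\big)^{1/3}$.*
3. *If $\phi'(x)\ge\epsilon$, then whp $\mathcal C_d(x\oplus D)$ has exactly one eigenvalue within $\delta$ of $\phi(x)$. It is asymptotically normal with mean $\phi(x)$ and variance $2d\phi'(x)/h(x)^2$. The remaining eigenvalues satisfy the trace estimate in 1).*

*Proof.* The functions $h/m$, $m/h$ and $\phi$ are analytic and bounded on a disc of fixed radius about $x$.

Take $D$ diagonal and $n=m-d$. We may realize the spectrum of $D'$ as that of the pencil $(\Gamma^TD\Gamma,\Gamma^T\Gamma)$. Put $K(y)=\Gamma^T(D-y)\Gamma$. Whp the spectrum of $\Gamma^T\Gamma$ lies in $[c,C]$, and then Ostrowski's theorem gives
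$$\lambda_j(K(y))=\theta_j\,(\lambda_j(D')-y),\qquad \theta_j\in[c,C]. \tag{8}$$
For $T=D-y$, the substitution $\mu=1/(y-z)$ gives
$$z_0(\mu)=\frac{(y-z)\,h(z)}n\,\big(y-\phi(z)\big). \tag{9}$$

Take $y=\phi(x)$ and $z=x$. Then $w:=y-x=-d/h(x)$ lies in $[c,C]$, and $|\mu+1/t_\alpha|=|D_{\alpha\alpha}-x|/(w|t_\alpha|)\ge c$. Furthermore,
$$z_0=0,\qquad z_0'=\frac dn\,w^2\phi'(x),\qquad\text{and, if }\phi'(x)=0,\quad z_0''=\frac dn\,w^4\phi''(x).$$

*The gap in 1).* Here $z_0'\ge c$, so $z_0$ has an analytic inverse on a fixed disc about 0. This inverse is real on the real axis and maps the upper half of the disc into $\mathbb C^+$. It is thus the Stieltjes transform of $\nu_T$, which has no mass near 0. Now apply (F1) and (8).

*The trace estimate in 1).* First fix $z$ near $x$ with $\operatorname{Im}z\ge\eta>0$; constants may depend on $\eta$. We follow the characteristic $z_j=z-j/h(z)$ for $0\le j\le d$. Since $\phi'(x)\ge\epsilon$, both of its endpoints have imaginary part at least $c\eta$, and hence so does every $z_j$.

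Compress one dimension at a time. Let $D^{(j)}$ be the successive matrices, and let $h_j$ be the traces of their resolvents. For a uniform unit vector $u$, Cramer's rule gives
$$h_{j+1}=h_j+b'/b,\qquad b(\zeta)=u^T(\zeta-D^{(j)})^{-1}u .$$
At $z_j$, the variables $b$ and $b'$ are bounded, and $\operatorname{Im}b\le-c$. Their conditional means are $h_j/(m-j)$ and $h_j'/(m-j)$, and their conditional variances are $O(1/m)$. A Taylor expansion gives
$$b'/b=h_j'/h_j+\xi_j+O(1/m),$$
where the $\xi_j$ are martingale differences of variance $O(1/m)$.

We also have $h_{j+1}'-h_j'=O(1)$, $h_j',h_j''=O(m)$ and $|h_j|\ge cm$. Therefore $e_j=h_j(z_j)-h(z)$ satisfies
$$\begin{aligned}e_{j+1}&=e_j+h_j'(z_j)\Big(\frac1{h_j(z_j)}-\frac1{h(z)}\Big)+\xi_j+O(1/m)\\&=e_j+O(|e_j|/m)+\xi_j+O(1/m).\end{aligned}$$
Since $e_0=0$, Gronwall's inequality in $L^2$ gives $\mathbb E|e_d|^2\le C_\eta$. By conjugation, the same holds when $\operatorname{Im}z\le-\eta$.

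On the gap event, $e(z)=\operatorname{tr}(\phi(z)-D')^{-1}-h(z)$ is analytic and $O(m)$ on a fixed disc about $x$. On the disc of half that radius, subharmonicity bounds $\log|e|$ by three times the boundary average of $\log_+|e|$.

The boundary arcs with $|\operatorname{Im}z|<\eta$ contribute at most $C\eta\log m$, with $C$ independent of $\eta$. The other arcs contribute $O_P(1)$. Choosing $C\eta\le1/4$ proves the estimate.

*Proof of 2).* Fix $t\in\mathbb R$ and put $y_t=\phi(x)+t\varsigma$. By (9), $K(y_t)$ satisfies the hypotheses of (F2), with
$$E_*=-\frac dn\,t\varsigma+O(\varsigma^2),\qquad z_0''(\mu_*)=\frac dn\,w^4\phi''(x)\,(1+o(1)).$$
By (F2), any positive eigenvalue of $K(y_t)$ in a fixed small neighborhood of 0 is $o_P(1)$. In view of (8), the following two events then differ by an event of vanishing probability:

- $D'$ has no eigenvalue in $(y_t,\phi(x)+\delta)$;
- the largest eigenvalue of $K(y_t)$ near $E_*$ is at most 0.

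The definition of $\varsigma$ gives $-(2n^2/z_0'')^{1/3}E_*\to t$. So the probability of the second event tends to the $\mathcal{TW}_1$ distribution function at $t$.

*Proof of 3).* Realize the compression using a standard matrix with first row $\beta^T$ and remaining block $\Gamma_0\in\mathbb R^{m\times(n+1)}$. Put
$$S=\Gamma_0^T\Gamma_0,\qquad D''=S^{-1/2}\Gamma_0^TD\Gamma_0S^{-1/2},\qquad u=S^{-1/2}\beta .$$
The spectrum $(d_i)$ of $D''$ is that of $\mathcal C_{d-1}(D)$, so part 1) applies to it. Replacing $d-1$ by $d$ changes $\phi$ by only $O(1/m)$.

The vector $u$ is spherical and independent of $D''$, with $\|u\|^2\sim\chi^2_{n+1}/\chi^2_d$. The compression has the spectrum of the pencil $(D''+xuu^T,\ I+uu^T)$. Its eigenvalues near $\phi(x)$ are therefore distributed as the zeros of
$$F(y)=\frac{\kappa}{y-x}+\sum_i\frac{\zeta_i^2}{y-d_i},$$
where $\kappa\sim\chi_d^2$ and the $\zeta_i\sim\mathcal N(0,1)$ are independent.

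Whp, $F$ has no pole within $\delta$ of $\phi(x)$, and $F'\le-cm$ there. Given $D''$, the mean of $F(\phi(x))$ is $O_P(m^{1/4})$, by part 1). Its variance is $2V$, where Cauchy's estimates give
$$V=\frac{h(x)^2}d-\frac{h'(x)}{\phi'(x)}+O_P(m^{1/4})=\frac{h(x)^2}{d\,\phi'(x)}+O_P(m^{1/4}).$$
The last equality uses $\phi'=1+dh'/h^2$.

Also $F'(\phi(x))=-V+O_P(\sqrt m)$, and $F''=O_P(m)$ nearby. So there is a unique zero. By Lyapunov's central limit theorem, it is asymptotically normal with mean $\phi(x)$ and variance $2/V$.

Finally, $(I+uu^T)^{-1/2}(D''+xuu^T)(I+uu^T)^{-1/2}$ differs from $D''$ by a matrix of rank at most two. Their eigenvalue counting functions thus differ by at most two. After the isolated eigenvalue is removed, the traces of their resolvents differ by $O(1)$ near $\phi(x)$. ∎

## Appendix C. Proof of Theorem 7

*The function $\Psi$.* Put $s=\omega^2$ and $\psi(\omega)=\omega-d/(\omega g(\omega^2))$, so that $\chi=\omega\psi$ and $\Psi=\psi^2$.

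The function $\omega g(\omega^2)/(m-1)$ is the Cauchy transform of a symmetric probability measure with atoms at $\pm\ell_j$, for $j\ge2$, and at $\pm1$. The variance of this measure is at least $c$. Expanding the reciprocal in partial fractions gives
$$\psi(\omega)=\Big(1-\frac d{m-1}\Big)\omega+\frac d{m-1}\int\frac{\rho(dt)}{\omega-t}.$$
Here $\rho$ is a symmetric positive atomic measure whose mass is that variance, and whose largest atom is $\sqrt{s_0}$.

On $(\sqrt{s_0},1]$, we therefore have $\psi''\ge c$ and $\psi\ge c/\omega$, and $\psi$ tends to $+\infty$ at the left endpoint. Moreover,
$$\psi(1)=1,\qquad \psi'(1)=\frac{M-2N}{M-2k}\ge c .$$
Since $\ell_1\le1-\tau$, we have $s_0\le1-c$, so $\psi''$ is bounded near 1. It follows that the minimizer is unique, with $c\le s_*\le1-c$.

On $[s_*,1)$, we have $\omega<\psi\le1$ and $\psi'\ge0$. Consequently
$$g\le-d,\qquad \chi'=\frac{\psi+\omega\psi'}{2\omega}\ge\frac12. \tag{10}$$
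We also have $\Psi''(s_*)\ge c$, and $\Psi'\ge c_\eta$ on $[s_*+\eta,1]$ for every $\eta>0$.

*A bound away from 1.* Let $P$ be $D_0$ with all $\ell_j$ set to zero. Then $D_0\preceq(1-\tau)I+\tau P$. The steps in (2) are linear and order preserving. With the monotonicity in Theorem 6, this shows that $r_1$ is stochastically at most $1-\tau+\tau r_1^{\mathrm{null}}$.

Under the null, $r_1/(1-r_1)\le\|H\|/\lambda_{\min}(E)$, with $H\sim\mathcal W_N(N+1)$ and $E\sim\mathcal W_N(M-N)$. This ratio is bounded whp, because $M-N\ge(1+\tau)N$. Hence, for some $c_0>0$,
$$r_1\le1-c_0\quad\text{whp}. \tag{11}$$

*The two compressions.* Fix a small $\eta>0$. Let $\mathcal I=[s_*,1-\eta]$ in case 1), and $\mathcal I=[a+\eta,1-\eta]$ in case 2).

Near $\mathcal I$, we have $\operatorname{tr}(s-D_0)^{-1}=g(s)+O(1)$. By (10), part 1) of Lemma 8 applies at the points of a fixed finite net of $\mathcal I$. So whp $D_1$ has no eigenvalue near $\chi(\mathcal I)$, and
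$$\operatorname{tr}(\chi(s)-D_1)^{-1}=g(s)+O_P(N^{1/4})$$
on a complex neighborhood of $\mathcal I$.

Condition on $D_1$, and let $h_2,\phi_2$ be the functions of Lemma 8 for $D_1\oplus0_{d+1}$. Since $g\chi+d=sg$,
$$h_2(\chi(s))=\frac{s\,g(s)}{\chi(s)}+O_P(N^{1/4}),\qquad \phi_2(\chi(s))=\Psi(s)+O_P(N^{-3/4}). \tag{12}$$
By Cauchy's estimates, these relations may be differentiated.

Apply part 1) of Lemma 8 again, now to the second compression. Together with (11), and for $\eta$ small enough, it gives whp
$$r_1<\Psi\big(\max(s_*,a)+\eta\big). \tag{13}$$
Since $\eta$ is arbitrary, (13) identifies $r_1$ with the eigenvalue found in each case below.

*Case 1).* By (12), $\phi_2$ has a critical point $x=\chi(s_*)+O_P(N^{-3/4})$, at which
$$\phi_2(x)=\Psi(s_*)+O_P(N^{-3/4}),\qquad \phi_2''(x)=\frac{\Psi''(s_*)}{\chi'(s_*)^2}+o_P(1).$$
The centering error is $o_P(N^{-2/3})$. Part 2) of Lemma 8 therefore gives the Tracy–Widom limit.

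At $s_*$ we have $\chi'=\chi/(2s)$. The cube of the scale is thus asymptotic to
$$\frac{d^2\,\Psi''\,\chi^4}{2\,\chi'^2s^4g^4}=\frac{2d^2\,\Psi\,\Psi''}{s\,g^4},$$
evaluated at $s_*$, as claimed.

*Case 2).* Write $D_0=a\oplus D$. The resolvent trace of $D$ is exactly $g$, and $a-\ell_2^2\ge\tau$ when $k\ge2$.

By part 3) of Lemma 8, $D_1$ has an isolated eigenvalue $x$. It is asymptotically normal with mean $\chi(a)$ and variance $2d\chi'(a)/g(a)^2$. Near $a$, the relations (12) hold for $D_1\oplus0_{d+1}$ with $x$ removed.

Apply part 3) once more, conditionally on $D_1$. This gives an eigenvalue of $D_2$ with conditional center
$$\Psi(a)+\frac{\Psi'(a)}{\chi'(a)}\,\big(x-\chi(a)\big)+o_P(N^{-1/2}).$$
Its conditional fluctuation is asymptotically normal, with variance $2d\Psi'\chi^2/(\chi'a^2g^2)$, where all functions are evaluated at $a$. This variance is deterministic, so the two normal contributions are asymptotically independent.

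Using $\Psi'+\chi^2/a^2=2\chi\chi'/a$, their total variance is
$$\frac{2d\,\Psi'}{\chi'g^2}\Big(\Psi'+\frac{\chi^2}{a^2}\Big)=\frac{4d\,\chi\,\Psi'}{a\,g^2}=v^2 .$$
This completes the proof. ∎
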